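# Attaching the Fictitious Source and Sink Without Looking at the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Zadeh's alternative to the Out-of-Kilter method turns lower bounds into supplies, joins them to a fictitious source and sink, and augments along shortest paths. The last step can take exponentially long. The fictitious arcs all end up saturated, so they may be split and priced at will. We ask how many are needed to make the last step polynomial, when they must be chosen from the supplies alone.

We treat strongly connected uncapacitated networks with $n$ nodes, no negative cycles, and costs scaled to $[-1,1]$. A capacitated arc counts as one more node. The answer is $n^2$, up to logarithmic factors.

For any real supplies there are $O(n^2)$ fictitious arcs with which $O(n^3)$ augmentations suffice on every such network, if ties are broken lexicographically. With $O(n^2\log n)$ arcs, $O(n^2\log n)$ augmentations suffice. For rational supplies, $O(n^3)$ arcs giving $O(n^3)$ augmentations can be found in polynomial time.

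Conversely, for some supplies a polynomial bound valid on all networks requires $\Omega(n^2/\log^2 n)$ arcs. For $K\ge 3n$ arcs and $B$-bit supplies with $B\le n/\log n$, the best worst-case guarantee is $2^{\Theta(nB/K)}$ augmentations, up to a factor $O(K)$.

## Introduction

Zadeh [15] proposed replacing the Out-of-Kilter method by a transformation followed by a "Path" algorithm, that is, by successive augmentations along shortest paths. The transformation leaves a supply $b_i$ at each node. Node $i$ then receives one arc of capacity $|b_i|$, from a fictitious source $s$ or to a fictitious sink $t$. Zadeh also showed that, with non-negative costs, Out-of-Kilter is itself a Path algorithm on the new problem.

Path algorithms can need exponentially many augmentations [14], and they implicitly solve NP-hard problems along the way [6]. The usual remedies change the algorithm [7], [11]. Perturbing the costs also helps [3], but changes the problem.

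The transformation contains an unused freedom. A solution saturates every fictitious arc, so the costs of these arcs are irrelevant to it. A node may also be given many of them, provided their net capacity is $b_i$. Can this freedom alone make Path polynomial?

For someone who knows optimal node numbers the question is trivial, since they can be built into the fictitious costs. We therefore require the fictitious arcs to depend on $b$ only, and to work for every network.

We show that this is possible with a number of arcs independent of the size of the supplies (Theorem 1). Our main result is a nearly matching lower bound (Theorem 3). For $B$-bit supplies it matches the exponent obtained by writing Edmonds–Karp scaling [7] into the fictitious arcs (Theorem 2). In this model, therefore, scaling is essentially the best one can do. The hard supplies come from an erasure code, which hides a bad network at every order of magnitude.

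The closest earlier upper bounds are of three kinds. Frank and Tardos [8] remove the dependence on the size of the data by replacing it with an equivalent vector of $O(n^3)$-bit integers. Followed by scaling, this gives $O(n^4)$ augmentations on a substitute problem. Orlin [11] needs only $O(n\log n)$ shortest paths, but decides what to send by inspecting the current flow. Dadush and Hähnle [5] analyze random detours for the parametric simplex method, combined with a recursion that depends on the instance.

The lower bounds in [6] and [14] concern one fixed way of attaching $s$ and $t$. Black [2] defeats every straight parametric path, but on general linear programs. We know of no earlier lower bound covering all attachments.

Our results concern the limits of the unmodified Path algorithm. They do not improve the running time of minimum cost flow, for which see [4].

## Proposed Method

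1. Eliminate the lower bounds as in [15], and then eliminate the capacities.
2. Find the orders of magnitude at which subset sums of the supplies can occur.
3. Cut each supply into pieces at those orders of magnitude. Give each piece its own fictitious arc, priced so that coarse pieces are sent first.
4. Run a Path algorithm.

## Details

Logarithms are to base 2 unless a base is shown, and $y(S)=\sum_{i\in S}y_i$.

A *network* has nodes $1,\dots,n$, with $n\ge2$, and is strongly connected. Its arcs have zero lower bounds, infinite capacities and costs $|d_{ij}|\le1$. It has no negative cycle. A *supply vector* is a vector in $\mathbb R^n$ with sum zero.

Any problem without a negative cycle of infinite capacity can be put in this form by a standard reduction. After removing lower bounds, replace each arc $(i,j)$ of finite capacity $c$ by a node $k$ of supply $-c$, an arc $(i,k)$ of cost $d_{ij}$ and an arc $(j,k)$ of cost zero, and add $c$ to $b_j$. Then add expensive arcs to obtain strong connectivity, and rescale the costs.

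Let $\varphi(y)$ be the least cost of a flow with net outflow $y_i$ at each node $i$. By duality,

$$\varphi(y)=\max\Big\{-\sum_i y_i\pi_i \;:\; \pi_j\le\pi_i+d_{ij}\text{ for all arcs }(i,j)\Big\}. \tag{1}$$

Maximizers are called *optimal node numbers* for $y$.

**Definition:** An *attachment* for $b$ is a finite set of source arcs $(s,i)$ and sink arcs $(i,t)$, with positive capacities and arbitrary real costs. At each node $i$, the source capacity minus the sink capacity must equal $b_i$. Parallel arcs are allowed, but those of equal cost are merged.

Let $v$ be the total source capacity. An $s$-$t$ flow of value $v$ saturates the attachment, so a cheapest one solves the original problem. For $0\le x\le v$, let $z(x)$ be the least cost of an $s$-$t$ flow of value $x$. We call the maximal intervals on which $z$ is linear *rounds*.

Every Path algorithm makes at least one augmentation per round. The M-Path and Primal Dual methods of [15] make one maximum flow computation per round. If the cheapest flow of each value is unique, it is affine in $x$ on each round, and the round is a single augmentation.

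Write $\operatorname{dist}$ for distance in the network, and $d_a$ for the cost of a fictitious arc $a$.

**Lemma 1:** Suppose the source arcs and the sink arcs are arranged in two lists such that

- $d_a+\operatorname{dist}(i,i')<d_{a'}$ whenever $a=(s,i)$ precedes $a'=(s,i')$, and
- $\operatorname{dist}(j',j)+d_a<d_{a'}$ whenever $a=(j,t)$ precedes $a'=(j',t)$.

Then a cheapest flow of any value fills each list in order.

**Proof:** Otherwise some arc $a$ is unsaturated while a later arc $a'$ of its list carries flow. Use $a$ forward, $a'$ backward, and a shortest path between their network ends. This is a negative augmenting cycle. ∎

In this situation the lists determine the net supply $y(x)$ delivered to the network. It moves continuously from $y(0)=0$ to $y(v)=b$.

A *segment* is a maximal interval of $x$ during which one source arc and one sink arc are being filled. A *crossing* is an interior point of a segment at which $y(S)=0$, for some $S\subseteq\{1,\dots,n-1\}$ whose sum is not constant on that segment.

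**Lemma 2:** Under the hypothesis of Lemma 1, the number of rounds is at most the number of segments plus the number of crossings.

**Proof:** Cut the segments at the crossings, and take an optimal basic tree at an interior point of a resulting interval. Each tree arc carries $\pm y(S)$, where $S$ is the side of the arc that omits node $n$. None of these sums changes sign on the interval, so the tree remains optimal. Hence $\varphi(y(x))$ is linear there, as is the cost of the fictitious arcs. ∎

We now give the construction. Fix an integer $R\ge2$ and an integer $k_0$ with $R^{k_0}>\|b\|_\infty$. For $i<n$ put

$$y_i^{(k)}=R^k\big(\lfloor b_i/R^k\rfloor-1\big),\qquad\text{so that}\qquad R^k\le b_i-y_i^{(k)}<2R^k. \tag{2}$$

These numbers increase strictly as $k$ decreases. Node $n$ takes up the balance. Scaling against a root in this way is in the spirit of [12].

Let $E$ be a finite set of integers below $k_0$. The *checkpoints* are the vectors $y^{(k)}$ for $k\in\{k_0\}\cup E\cup(E+1)$, in order of decreasing $k$, followed by $b$. A *stage* leads from one checkpoint to the next.

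a) The sink list contains, for each $i<n$, an arc $(i,t)$ of capacity $-y_i^{(k_0)}$. It ends with an arc $(n,t)$ of capacity $\sum_{i<n}(b_i-y_i^{(k_0)})$.

b) The source list begins with an arc $(s,n)$ of capacity $-\sum_{i<n}y_i^{(k_0)}$. Then, stage by stage, it contains for each $i<n$ an arc $(s,i)$ whose capacity is the increase of $y_i$ in that stage.

c) The $j$th arc of each list costs $jn$.

This is an attachment for $b$. Distances are at most $n-1$, so Lemma 1 applies on every network. The vector $y(x)$ first falls to $y^{(k_0)}$ and then rises through the checkpoints, one coordinate $i<n$ at a time.

## Example

Take $b=(7,\,-6.999993,\,-0.000007)$, $R=10$, $k_0=1$ and $E=\{0,-6\}$.

| Checkpoint | $y_1$ | $y_2$ | $y_1+y_2$ |
|---|---|---|---|
| $y^{(1)}$ | −10 | −20 | −30 |
| $y^{(0)}$ | 6 | −8 | −2 |
| $y^{(-5)}$ | 6.99999 | −7.00001 | −0.00002 |
| $y^{(-6)}$ | 6.999999 | −6.999994 | 0.000005 |
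| $b$ | 7 | −6.999993 | 0.000007 |

Signs change only in the first and third stages. The second stage covers five decimal places with two arcs and no crossing.

## Efficiency of the Method

Call an integer $k<k_0$ *needed* if some $S\subseteq\{1,\dots,n-1\}$ satisfies

$$R^k\le b(S)<2nR^{k+1}.$$

**Lemma 3:** If $E$ contains every needed integer, the attachment has at most $n(2|E|+2)$ arcs. On every network it gives at most $n(2R|E|+3)$ rounds.

**Proof:** There are at most $2|E|+1$ stages with $n-1$ arcs each, and $n+1$ other arcs. We count rounds by Lemma 2.

The first $n-1$ segments have length at most $2R^{k_0}$, and their crossings occur at multiples of $R^{k_0}$. Each contributes at most 2.

Consider a stage from $y^{(k+1)}$ to $y^{(k)}$ with $k\in E$. All coordinates at the ends of its segments are multiples of $R^k$, so crossings occur only at such multiples. By (2), each segment contributes at most $2R-1$.

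At most $|E|+1$ stages remain. Such a stage starts at some $y^{(k')}$ and ends at $y^{(k)}$ or at $b$. In the latter case put $k=-\infty$. No member of $E$ lies in $[k,k'-1]$.

Suppose this stage has a crossing, with set $S$. At the crossing $b(S)=b(S)-y(S)>0$, and (2) gives $R^k\le b(S)<2nR^{k'}$. Then

$$\min\{k'-1,\ \lfloor\log_R b(S)\rfloor\}$$

is a needed integer in $[k,k'-1]$, a contradiction. So each segment of these stages contributes 1.

The total is at most $(n-1)\big(2+(2R-1)|E|+|E|+1\big)$. ∎

Few integers are needed. The next statement is a variant of Goemans' lemma on geometrically decreasing subset sums (see [13]). For $w\in\mathbb Z^{n-1}$ write $b\cdot w=\sum_{i<n}b_iw_i$.

**Lemma 4:** Let $H$ be a positive integer. The positive values of $b\cdot w$ with $\|w\|_\infty\le H$ can be covered by fewer than $6n$ intervals of the form $[a,nHa)$.

**Proof:** Put $\rho=nH$, and cover greedily from the smallest value. If $6n$ intervals are used, their left ends are values $b\cdot w_1,\dots,b\cdot w_{6n}$, each at least $\rho$ times the preceding one.

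The $\rho^{6n}$ vectors $\sum_j c_jw_j$ with $c_j\in\{0,\dots,\rho-1\}$ then have distinct inner products with $b$. But each of their $n-1$ coordinates takes at most $12nH\rho=12\rho^2\le\rho^6$ values. This is a contradiction. ∎

For a polynomial time construction we use basis reduction, as Frank and Tardos did. A reduced basis $v_1,\dots,v_p$ of a rational lattice can be computed in polynomial time [10]. Babai [1] proved that the angle between each $v_j$ and the span of the others has sine at least $(\sqrt2/3)^p$. Consequently

$$|c_j|\,\|v_j\|_2\le 3^p\,\Big\|\sum_l c_lv_l\Big\|_2\qquad\text{for all } c \text{ and } j. \tag{3}$$

**Theorem 1:**

1) For every real supply vector and every integer $R\ge2$, there is an attachment with $O(n^2(1+\log_Rn))$ arcs that gives $O(Rn^2(1+\log_Rn))$ rounds on every network.

2) For a rational supply vector, an attachment with $O(n^3)$ arcs that gives $O(n^3)$ rounds on every network can be computed in polynomial time.

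**Proof:** 1) Let $E$ be the set of needed integers, and apply Lemma 4 with $H=1$. A sum in $[a,na)$ can make $k$ needed only if $a/(2nR)<R^k<na$. Hence $|E|\le6n(2+\log_R(2n^2))$, and Lemma 3 applies.

2) Take $R=2$ and $H=5n3^n$. A positive subset sum is at least the reciprocal of a common denominator of $b$. So, with $k_0$ of polynomial size, there are only polynomially many candidates $k$. For each one, reduce the lattice

$$\{(w,\ b\cdot w/2^k):w\in\mathbb Z^{n-1}\}.$$

Put $k$ in $E$ if some basis vector has length at most $H$ and last coordinate at least $1/(nH)$ in absolute value.

Suppose $k$ is needed because of $S$. The incidence vector of $S$ gives a lattice vector $\sum c_jv_j$ of length at most $5n$ and last coordinate at least 1. Some term $c_jv_j$ has last coordinate at least $1/n$. By (3), $|c_j|\,\|v_j\|_2\le H$. Both factors are at least 1, so both are at most $H$. Thus $v_j$ passes the test, and $k\in E$.

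For every $k\in E$ there is a $w$ with $\|w\|_\infty\le H$ and $2^k/(nH)\le b\cdot w\le2^kH$. Each interval of Lemma 4 therefore accounts for $O(\log(nH))=O(n)$ members of $E$. So $|E|=O(n^2)$, and Lemma 3 applies. ∎

The choices $R=n$ and $R=2$ in part 1 give the bounds in the abstract. For small integers, ordinary scaling is enough.

**Theorem 2:** Let $B\ge1$ and $K\ge3n$, and let $b$ be an integral supply vector with $\|b\|_\infty<2^B$. Some attachment with at most $K$ arcs gives at most $4K\,2^{4nB/K}$ rounds on every network.

**Proof:** Put $k_0=\lfloor K/n\rfloor-2\ge K/(4n)$, $R=2^{\lceil B/k_0\rceil}$ and $E=\{0,\dots,k_0-1\}$.

The hypothesis of Lemma 3 was used only to exclude crossings in stages not indexed by $E$. Here the only such stage is the last. Its segments have length 1 and integral ends, so it has no crossing. There are thus at most $n(k_0+2)\le K$ arcs and at most $n(2Rk_0+3)\le2RK$ rounds. ∎

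These proofs use the costs only through the strict inequalities of Lemma 1. They remain valid when $\epsilon,\epsilon^2,\dots$ are added to the network's arc costs, for small $\epsilon>0$. Cheapest flows are then unique. With this lexicographic rule for ties, Theorems 1 and 2 bound the number of augmentations.

## A Bad Network

We turn to lower bounds. The network below doubles the number of breakpoints at each level, as those of [14] and [6] do. We need a version that works on prescribed node sets whose supplies are known only approximately.

**Lemma 5:** Partition the nodes into non-empty sets $P_0,Q_0,\dots,P_q,Q_q$. There are costs on the complete directed graph, without negative cycles, that have the following property.

Consider any family of supply vectors in which, for $1\le l\le q$, the sums $y(P_l)=\alpha_l$ and $y(Q_l)=-\beta_l$ are constant and satisfy

$$\min\{\alpha_l,\beta_l\}>\sum_{g>l}(\alpha_g+\beta_g). \tag{4}$$

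Suppose $y(P_0)$ takes every value in $[-\Gamma,\Gamma]$, where $\Gamma=\sum_{l\ge1}(\alpha_l+\beta_l)$. Then the family contains $2^q-1$ vectors, no two of which share optimal node numbers.

**Proof:** Arcs within a set cost zero, so feasible node numbers are constant on each set. Normalize $\pi(Q_0)=0$ and write $\xi=\pi(P_0)$. Put $c_l=2^{q-l}$, and assign these costs for $l=1,\dots,q$:

| From | To | Cost |
|---|---|---|
| $P_l$ | $P_{l-1}$ | $c_l$ |
| $P_l$ | $Q_{l-1}$ | $0$ |
| $P_{l-1}$ | $Q_l$ | $-c_l$ |
| $Q_{l-1}$ | $Q_l$ | $0$ |

All other arcs cost $2^{q+1}$. Ignore them for now. The constraints of (1) become

$$
\begin{aligned}
\pi(P_l)&\ge\max\{\pi(P_{l-1})-c_l,\ \pi(Q_{l-1})\},\\
\pi(Q_l)&\le\min\{\pi(P_{l-1})-c_l,\ \pi(Q_{l-1})\}.
\end{aligned}\tag{5}
$$

For fixed $\xi$, let $G(\xi)$ be the maximum of $\sum_{l\ge1}(\beta_l\pi(Q_l)-\alpha_l\pi(P_l))$ subject to (5).

This maximum is attained with equality throughout (5). To see this, process $l=1,\dots,q$ in order. If $\pi(P_l)$ has slack $\delta$, lower it by $\delta$, together with all $\pi(Q_g)$ for $g>l$. If $\pi(Q_l)$ has slack $\delta$, raise it by $\delta$, together with all $\pi(P_g)$ for $g>l$. Both operations preserve (5), and by (4) both increase the objective. Being the value of a parametric linear program, $G$ is concave.

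With equality in (5), the gaps $\gamma_l=\pi(P_l)-\pi(Q_l)$ obey

$$\gamma_0=\xi,\qquad\gamma_l=|\gamma_{l-1}-c_l|.$$

Let $\xi$ run over an interval $(j,j+1)$, where $j$ is an integer and $0\le j<2^q$. At each level, one of $\pi(P_l)$ and $\pi(Q_l)$ has slope 1 and the other has slope 0. The former has slope 1 exactly when $\gamma_l$ is increasing.

Whenever $\gamma_{l-1}$ traverses $(0,2c_l)$, the gap $\gamma_l$ traverses $(0,c_l)$ once downward and once upward. So the $2^q$ unit intervals exhibit all $2^q$ patterns of increase and decrease.

The slope of $G$ has one term, $-\alpha_l$ or $\beta_l$, for each level, according to the pattern. By (4), different patterns give different slopes. Thus $G$ has a corner at each of $j=1,\dots,2^q-1$, and the slopes there lie in $[-\Gamma,\Gamma]$.

For each such $j$, choose a member of the family with $y(P_0)$ strictly between the two slopes at $j$. Then $j$ is the only maximizer of $G(\xi)-y(P_0)\xi$.

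The equality solution for $\xi=j$ has all its entries in $[-2^q,2^q]$, so it satisfies the ignored constraints too. Hence there is no negative cycle, and all optimal node numbers for this member satisfy $\pi(P_0)-\pi(Q_0)=j$. ∎

An arbitrary attachment may have equal or nearly equal costs, so that the order of filling depends on the network. We remove this dependence as follows.

List the source arcs by increasing cost, breaking ties by decreasing node index. List the sink arcs by increasing cost, breaking ties by increasing node index. From now on $y(x)$ refers to these lists, and so depends on the attachment alone.

**Lemma 6:** Fix an attachment with $K$ arcs.

1) Some network gives at least $K/2$ rounds.

2) Suppose that, for some partition, the vectors $y(x)$ on some interval satisfy the hypotheses of Lemma 5. Then some network gives at least $2^q-1$ rounds.

**Proof:** Given costs $d$ on the complete directed graph, without negative cycles, put

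$$d'_{ij}=\epsilon\,d_{ij}+\eta\,(j-i).$$

Choose $\eta>0$ so that $n\eta$ is below 1 and below every non-zero difference of fictitious costs. Choose $\epsilon>0$ with $\epsilon\max|d_{ij}|<\eta$. Then $d'$ defines a network, and the lists satisfy Lemma 1. Optimal node numbers for $d$ and $d'$ correspond under $\pi'_i=\epsilon\pi_i+\eta i$.

1) Take $d=0$. While $a=(s,i)$ and $a'=(j,t)$ are being filled, the slope of $z$ is $(d_a-\eta i)+(d_{a'}+\eta j)$. Each bracket increases strictly along its list, and one list has at least $K/2$ arcs.

2) Take $d$ from Lemma 5. A dual solution of the $s$-$t$ problem that is optimal at an interior point of a round is optimal on the whole round. By complementary slackness, its node numbers are optimal for every $y(x)$ in that round. So each round contains at most one of the $2^q-1$ vectors. ∎

## Bad Supplies

The sets in Lemma 5 must avoid the nodes whose supplies are changing. We therefore want subset sums that can be formed even after any small fraction of the nodes is withheld. The proof uses the Fourier method familiar from discrepancy theory (compare [9]).

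**Lemma 7:** Let $m,M,h$ be positive integers with $h\ge5m\log(90Mh)$. There are vectors $a_1,\dots,a_h\in\{0,\dots,30M-1\}^m$ with the following property. For every index set $J$ with $|J|\ge7h/8$, every coordinate vector $e_k$, and every integer $w$ with $|w|\le M$,

$$w\,e_k=\sum_{j\in J}\sigma_ja_j\qquad\text{for some }\sigma_j\in\{-1,0,1\}.$$

**Proof:** Choose all entries independently and uniformly. It suffices to treat sets $J$ that omit exactly $\lfloor h/8\rfloor$ indices. By the entropy bound there are at most $2^{0.55h}$ of them.

Fix $J$ and $k$. For given vectors $a_j$, let $X$ be the difference of two independent uniformly random subset sums of $(a_j)_{j\in J}$. We want $\Pr[X=we_k]>0$. A subset sum takes at most $(30Mh)^m$ values, so

$$p_0:=\Pr[X=0]\ge(30Mh)^{-m}.$$

Let $\mathrm e(\cdot)$ be the standard complex exponential of period 1. Fourier inversion on $[0,1)^m$ gives

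$$\Pr[X=we_k]=\int F(\theta)\operatorname{Re}\mathrm e(w\theta_k)\,d\theta,\qquad F(\theta)=\prod_{j\in J}\frac{1+\operatorname{Re}\mathrm e(a_j\cdot\theta)}2\ge0.$$

Let $U$ be the set where $\theta_k$ is at distance at least $1/(6M)$ from the integers, and put $I=\int_UF$. Outside $U$ we have $\operatorname{Re}\mathrm e(w\theta_k)\ge1/2$ for all $|w|\le M$. Since $\int F=p_0$,

$$\Pr[X=we_k]\ge\frac{p_0-I}2-I.$$

It is therefore enough that $3I<(30Mh)^{-m}$.

Now average over the $a_j$. For $\theta\in U$, summing a geometric series in coordinate $k$ gives

$$|\mathbb E\,\mathrm e(a_j\cdot\theta)|\le\frac{6M}{2\cdot30M}=\frac1{10}.$$

Hence $\mathbb E\,I\le0.55^{7h/8}<2^{-0.75h}$. By Markov's inequality, the probability that some pair $(J,k)$ fails is less than

$$m\,2^{0.55h}\cdot3(30Mh)^m\,2^{-0.75h}\le(90Mh)^m2^{-h/5}\le1.\qquad∎$$

**Theorem 3:** There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $K\ge n$ and $1\le B\le n/\log n$. There is an integral supply vector $b$ with $\|b\|_\infty<2^B$ such that every attachment for $b$ with at most $K$ arcs gives at least $2^{cnB/K}$ rounds on some network.

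**Proof:** Put

$$m=\lceil256K/n\rceil,\qquad r=\lfloor10^{-5}nB/K\rfloor,\qquad c=10^{-5}/8.$$

Then $rm\le0.003B$.

If $r<\log n$, the claimed bound is at most $(2n)^{1/8}$. Take $b$ with at least $n-1$ entries equal to $\pm1$ and any remaining entry zero. Every attachment has at least $n-1$ arcs, so part 1 of Lemma 6 suffices. From now on assume $r\ge\log n$.

*1. The supplies.* Put

$$L=8^{r+1}n,\qquad M=nL^m,\qquad h=\lfloor n/(4r)\rfloor,\qquad h'=\lfloor n/256\rfloor.$$

We have $\log(30M)\le5+r+m(4r+3)\le13rm\le B$. For large $n$, the bounds $rm\le0.003B$ and $B\le n/\log n$ give

$$h\ge\frac n{8r}\ge5m\log(90h),\qquad h'\ge\frac n{512}\ge5\log(90Mh').$$

Lemma 7 with parameters $(m,1,h)$ gives vectors $a_1,\dots,a_h$. With parameters $(1,M,h')$ it gives integers $a'_1,\dots,a'_{h'}$.

Nodes are created in pairs with opposite supplies, and the pairs form groups of two kinds.

- There are $r$ *level groups*. For $1\le g\le r$, group $g$ has $h$ pairs, and its $j$th pair has supplies
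$$\pm\,8^gn\sum_{k=1}^m(a_j)_kL^{k-1}.$$
- There are 64 *spare groups*. Each has $h'$ pairs, and its $j$th pair has supplies $\pm a'_j$.

This uses at most $n$ nodes. The others get supply zero. All supplies are less than $30M\le2^B$ in absolute value. Also $\|b\|_\infty\ge L^m$, because $M$ is a signed sum of at most $n$ of the $a'_j$.

*2. An interval in which few nodes move.* Fix an attachment with at most $K$ arcs, and put $u(x)=y(x)-b$. Then $u(v)=0$ and $\|u(0)\|_\infty\ge L^m$.

Let $x_0=v$. For $1\le k\le m$, let $x_k$ be the largest $x$ with $\|u(x)\|_\infty=L^k$. By continuity, $x_m<\dots<x_1<x_0$.

At each $x_k$ at most two arcs are partly filled. So for some $k$, the number of arcs whose flow changes on $[x_k,x_{k-1}]$ is at most

$$K/m+2\le n/128.$$

Fix this $k$. Call the network ends of these arcs *moving*, and all other nodes *still*.

Put $\tau=nL^{k-1}$. Since $\|u(x_{k-1})\|_\infty\le L^{k-1}$, every set $S$ of still nodes has constant $y(S)$ on the interval, and

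$$|y(S)-b(S)|\le\tau. \tag{6}$$

Call a group *spoiled* if more than one eighth of its pairs contain a moving node. A spoiled level group contains more than $n/(64r)$ moving nodes, and a spoiled spare group more than $n/4096$. Hence at least $r/2$ level groups and at least 32 spare groups are unspoiled.

*3. The levels.* Let $g$ be an unspoiled level group. By Lemma 7, $e_k$ is a signed sum of vectors $a_j$ whose pairs are still. From each pair used, select the node with the indicated sign. The selected set has $b$-sum $8^g\tau$, and the set of partners has $b$-sum $-8^g\tau$.

Taking these groups in order of decreasing $g$, call the two sets $P_l$ and $Q_l$, for $l=1,\dots,q$. The sets are disjoint, and $q\ge r/2$.

By (6), the numbers $\alpha_l$ and $\beta_l$ belonging to group $g$ lie between $\frac78\,8^g\tau$ and $\frac98\,8^g\tau$. Those of all lower groups sum to less than $\frac9{28}\,8^g\tau$. Thus (4) holds, and $\Gamma<3\cdot8^r\tau$.

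*4. The set $P_0$.* Choose a node $i$ with $|u_i(x_k)|=L^k=8^{r+1}\tau$. This node is moving.

The integer $-b_i-u_i(x_k)/2$ is at most $32M$ in absolute value. Write it as a sum of 32 integers of absolute value at most $M$. By Lemma 7, each can be realized as the $b$-sum of still nodes from a different unspoiled spare group. Let $P_0$ consist of all these nodes together with $i$. Then

$$b(P_0)=-u_i(x_k)/2,\qquad|b(P_0)|=4\cdot8^r\tau.$$

At $x_{k-1}$ the sum $y(P_0)$ is within $\tau$ of $b(P_0)$. At $x_k$ it is within $\tau$ of $-b(P_0)$. It therefore takes every value in $[-\Gamma,\Gamma]$.

Let $Q_0$ consist of the remaining nodes. It is non-empty, since 32 spare groups were not used. By part 2 of Lemma 6, some network gives at least

$$2^{r/2}-1\ge2^{r/4}\ge2^{cnB/K}$$

rounds. ∎

**Corollary:** Fix $p\ge2$. For large $n$ there is an integral supply vector for which

1) every attachment that gives at most $n^p$ rounds on all networks has $\Omega(n^2/\log^2n)$ arcs, and

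2) every attachment, of any size, gives $\Omega(n^2/\log^2n)$ rounds on some network.

**Proof:** Apply Theorem 3 with $B=\lfloor n/\log n\rfloor$ and $K=\lfloor cnB/((p+1)\log n)\rfloor$. An attachment with at most $K$ arcs gives at least $n^{p+1}$ rounds on some network. A larger one gives at least $K/2$ rounds on some network, by part 1 of Lemma 6. ∎

## Remarks

Theorem 3 applies to every Path algorithm, however it breaks ties. With $K=n$ it shows that repricing the arcs of Zadeh's original attachment cannot suffice: for some supplies, every pricing gives $2^{\Omega(n/\log n)}$ rounds on some network.

The bad network is chosen after the attachment, and it may have negative arcs, though no negative cycles. We prove no lower bound for a random attachment drawn after the network is fixed. The logarithmic gaps between Theorem 1 and the Corollary also remain open.
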